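\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\def\wc{{\bf v}}
\def\uc{{\bf u}}
\def\y{{\bf y}}
\def\V{{\bf V}}
\def\U{{\bf U}}
\def\FL{{\cal FL}}

\begin{document}

\title{R\'enyi Decisiveness and its Relation to Maximum Margin:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average entropy of softmax predictions, or ``decisiveness'', is a common unsupervised loss. A theorem of Zhang and Boykov \cite{ZB} says that, for linear models with vanishing norm regularization, this loss selects the feasible clustering of largest margin. We give a short self-contained proof that treats every R\'enyi order $0<\alpha\leq\infty$ and every number of clusters $K\geq 2$ at once. First, we bound decisiveness of any order from both sides by the min-entropy of a rescaled classifier. Second, we compare the minimizer with one explicit classifier and read both its norm and its margin off the resulting inequality. No supervised loss or theorem on supervised classification is involved. The same inequality determines the asymptotic norm of the minimizer and extends to the loss with a soft fairness term.
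\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering by {\em mutual information} goes back to Bridle et al.~\cite{Bridle}. For a model with predictions $\sigma_1,\dots,\sigma_N$ on $N$ data points, their criterion amounts to the loss
\begin{equation}\label{eq:mi}
\overline{H(\sigma)}\;-\;H(\overline{\sigma})
\end{equation}
where $H$ is Shannon's entropy and a bar denotes the mean over the data. The first term, {\em decisiveness}, asks for confident predictions. The second, {\em fairness}, asks for clusters of equal size. Krause et al.~\cite{Krause} added a penalty on the norm of the model's weights. A separate line of work, modeled on SVM, searches directly for the balanced partition with the widest margin \cite{Xu}. Zhang and Boykov \cite{ZB} connected the two approaches by a max-margin theorem for regularized decisiveness.

This paper is about the proof of their theorem. Section~\ref{sec:basics} recalls the loss, Section~\ref{sec:earlier} reviews the existing arguments, and Section~\ref{sec:contrib} explains what we do differently.

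\subsection{Regularized decisiveness basics}\label{sec:basics}

A linear classifier $\wc$ maps a point $X$ to logits $x=\wc^\top X\in\mathbb{R}^K$ and then to the prediction $\sigma(x)$ with components $\sigma^k=e^{x^k}/\sum_c e^{x^c}$. The R\'enyi entropy \cite{Renyi} of this prediction is
\begin{equation}\label{eq:renyi}
R_\alpha(\sigma)\;:=\;\frac{\ln\sum_k(\sigma^k)^\alpha}{1-\alpha}
\end{equation}
with the limiting cases $R_1=H$ and $R_\infty(\sigma)=-\ln\max_k\sigma^k$, the {\em min-entropy}. We use one textbook fact:
\begin{equation}\label{eq:mono}
R_\alpha(\sigma)\ \text{ is non-increasing in }\ \alpha\in(0,\infty].
\end{equation}
Indeed, $e^{-R_\alpha(\sigma)}$ is the power mean of exponent $\alpha-1$ of the numbers $\sigma^k$ with weights $\sigma^k$, and power means are non-decreasing in the exponent \cite{HLP}. The {\em regularized decisiveness} is
\begin{equation}\label{eq:loss}
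L_\gamma(\wc)\;:=\;\gamma\|\wc\|^2+R_\alpha(\wc),\qquad\text{where}\qquad
R_\alpha(\wc)\;:=\;\overline{R_\alpha(\sigma(\wc^\top X))}.
\end{equation}
It is minimized over classifiers consistent with some labeling in a prescribed feasible set. The question is which direction the minimizer takes as $\gamma\to0$.

\subsection{Earlier proofs of margin maximization}\label{sec:earlier}

For supervised linear classifiers, Rosset, Zhu and Hastie \cite{Rosset} showed that a sufficiently fast decay of the loss implies margin maximization. Wei et al.~\cite{Wei} adapted their method to cross-entropy with homogeneous networks and any number of classes. The method has two stages. One first shows that the norm of the minimizer diverges, and then compares the minimizer with a classifier of the same norm and a larger margin. A binary version with an unpenalized bias is in \cite{Lyu}.

The proof in \cite{ZB} reduces clustering to \cite{Rosset}. It builds a supervised loss that agrees with $R_\alpha$ at the predicted label, asserts the decay condition for that loss, and argues that the proof in \cite{Rosset} remains valid when the labeling varies. This gives their binary Theorems 2 and 3, with the decay condition for finite $\alpha$ left as an exercise. Their Theorem 4, for $K>2$, needs another supervised loss and another decay condition, and its proof is only outlined.

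\subsection{Summary of contributions}\label{sec:contrib}

We prove Theorems 2--4 of \cite{ZB} together, as Theorem~\ref{th:main} below. There are two simplifications.

First, changing the order of the entropy has nearly the same effect as rescaling the classifier (Property~\ref{prop:alpha}). So only the min-entropy has to be estimated, and this is immediate for any $K$ (Property~\ref{prop:inf}). These two facts replace the supervised losses and their decay conditions.

Second, we compare the minimizer with a classifier whose norm is fixed in advance so that its decisiveness is $O(\gamma)$. One inequality then replaces both stages of the method of \cite{Rosset,Wei}.

The ingredients have precedents. Identity \eqref{eq:identity} is the known relation between R\'enyi entropy and free energy, see Baez \cite{Baez} and the attributions there. Property~\ref{prop:inf} is the usual exponential estimate for cross-entropy. A competitor of logarithmic norm appears in the treatment of approximate minimizers in \cite{Wei}, and the scale $\ln(1/\gamma)$ is known for the supervised exponential loss \cite{Evron}. Our contribution is to combine them into a direct proof for entropy clustering.

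\section{Margin maximization}\label{sec:mm}

Section~\ref{sec:terms} sets up the problem as in \cite{ZB}. Sections~\ref{sec:inf} and \ref{sec:alpha} relate decisiveness to the margin, first for $\alpha=\infty$ and then for all orders. Section~\ref{sec:theorem} states and proves the theorem, and Section~\ref{sec:disc} draws two further consequences from the proof.

\subsection{Terminology for max-margin clustering}\label{sec:terms}

The points $X_1,\dots,X_N$ are written in homogeneous coordinates, so each linear discriminant includes a bias.
\begin{itemize}
\item $\wc=[\wc_1,\dots,\wc_K]$ - a linear classifier with biases $b_1,\dots,b_K$. A common shift of the biases affects nothing below, so we fix $b_K=0$. The binary sigmoid model of \cite{ZB} is the case $K=2$ with the whole column $\wc_2$ fixed at zero. All our arguments apply to that model verbatim.
\item $\|\wc\|$ - the Frobenius norm of the weights, with the biases left out.
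\item $m(\wc)$ - the {\em margin}: the difference between the two largest logits at $X_i$ (zero for a tie), minimized over $i$. It is continuous, and $m(t\wc)=t\,m(\wc)$ for $t\geq0$.
\item $\V^\y$ - the closed convex cone of classifiers consistent with a labeling $\y\in\{1,\dots,K\}^N$, i.e.\ with $(\wc_{y_i}-\wc_k)^\top X_i\geq0$ for all $i,k$. On this cone, $m(\wc)=\min_i\min_{k\neq y_i}(\wc_{y_i}-\wc_k)^\top X_i$.
\item $\FL$ - any non-empty set of {\em feasible} labelings. As in \cite{ZB}, they are linearly separable and have no empty clusters.
\item $\V:=\bigcup_{\y\in\FL}\V^\y$ and $\U:=\{\uc\in\V:\|\uc\|=1\}$ - the feasible classifiers and those of unit norm.
\end{itemize}
On $\V$ the norm also controls the biases. Indeed, $(\wc_k-\wc_K)^\top X$ is non-negative at a point of cluster $k$ and non-positive at a point of cluster $K$, so $|b_k|\leq2\|\wc\|\max_i\|X_i\|$. It follows that $\U$ is compact, that $L_\gamma$ attains its minimum on $\V$, and that $0$ is the only element of $\V$ of zero norm.

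\begin{definition}\label{def:mm}
The {\em gap} of a labeling $\y\in\FL$ is $|\y|:=\max\{m(\uc):\uc\in\U\cap\V^\y\}$, and $\uc^\y$ denotes a classifier attaining it. A {\em max-margin clustering} $\hat\y$ is a feasible labeling of largest gap. Thus the largest gap and the set of all classifiers $\uc^{\hat\y}$ are
$$\hat m\;:=\;\max_{\uc\in\U}m(\uc)\qquad\text{and}\qquad\hat\U\;:=\;\{\uc\in\U:\ m(\uc)=\hat m\}.$$
\end{definition}

If $\hat m=0$, every feasible unit classifier has the maximum margin and there is nothing to prove. From now on, $\hat m>0$.

\subsection{Margin bounds for $R_\infty$ decisiveness}\label{sec:inf}

For logits $x$, put $d_k:=\max_c x^c-x^k\geq0$. Then
\begin{equation}\label{eq:deficit}
\sigma^k(x)=\frac{e^{-d_k}}{\sum_c e^{-d_c}}\qquad\text{and}\qquad R_\infty(\sigma(x))=\ln\sum_k e^{-d_k}.
\end{equation}

\begin{property}[\bf min-entropy and margin]\label{prop:inf}
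Every classifier $\wc$ satisfies
$$\frac{1}{2N}\,e^{-m(\wc)}\;\leq\;R_\infty(\wc)\;\leq\;K\,e^{-m(\wc)}.$$
\end{property}
\begin{proof}
Let $z=e^{-m(\wc)}\in(0,1]$. The sum $\sum_k e^{-d_k}$ lies between $1$ and $1+Kz$ at every data point, and it is at least $1+z$ at a point attaining the margin. Now use $\ln(1+Kz)\leq Kz$ and $\ln(1+z)\geq z/2$.
\end{proof}

\subsection{Generalization to all orders $\alpha>0$}\label{sec:alpha}

Throughout, $\beta:=\min\{\alpha,1\}$.

\begin{property}[\bf order versus scale]\label{prop:alpha}
For $0<\alpha\leq\infty$ and $0<s<\beta$, every classifier $\wc$ satisfies
$$R_\infty(\beta\wc)\;\leq\;R_\alpha(\wc)\;\leq\;\frac{R_\infty(s\wc)}{1-s}.$$
\end{property}
\begin{proof}
Scaling $\wc$ by $a>0$ scales each $d_k$ by $a$. So substituting \eqref{eq:deficit} into \eqref{eq:renyi} and averaging gives
\begin{equation}\label{eq:identity}
R_a(\wc)\;=\;\frac{R_\infty(a\wc)-a\,R_\infty(\wc)}{1-a}\qquad\text{for}\quad 0<a<1.
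\end{equation}
Also $0\leq R_\infty(\wc)\leq R_\infty(a\wc)$ by \eqref{eq:deficit}. Hence
$$R_\infty(a\wc)\;\leq\;R_a(\wc)\;\leq\;\frac{R_\infty(a\wc)}{1-a}.$$
For the upper bound take $a=s$, since $R_\alpha\leq R_s$ by \eqref{eq:mono}. For the lower bound take $a=\alpha$ if $\alpha<1$. If $\alpha\geq1$, the lower bound reads $R_\infty\leq R_\alpha$, which is \eqref{eq:mono} again.
\end{proof}

\subsection{Max-margin theorem for $K\geq2$}\label{sec:theorem}

\begin{theorem}[\bf max-margin clustering for all $\alpha$ and $K$]\label{th:main}
Let $K\geq2$ and $0<\alpha\leq\infty$. For each $\gamma>0$ choose any
$$\wc(\gamma)\;\in\;\arg\min_{\wc\in\V}\ \gamma\|\wc\|^2+R_\alpha(\wc).$$
Then $\|\wc(\gamma)\|>0$ for small $\gamma$, and the distance from $\wc(\gamma)/\|\wc(\gamma)\|$ to $\hat\U$, biases included, tends to zero as $\gamma\to0$. In particular, whenever $\uc^{\hat\y}$ is uniquely defined,
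$$\frac{\wc(\gamma)}{\|\wc(\gamma)\|}\;\;\xrightarrow{\gamma\to0}\;\;\uc^{\hat\y}.$$
\end{theorem}
\begin{proof}
Fix $\hat\uc\in\hat\U$ and $0<s<\beta$. For $\gamma<1$ write $\wc=\wc(\gamma)$ and set
$$t\;:=\;\frac{\ln(1/\gamma)}{s\,\hat m},\qquad C\;:=\;\frac{K}{1-s}.$$
The classifier $t\hat\uc$ is feasible, and the upper bounds in Properties~\ref{prop:inf} and \ref{prop:alpha} give $R_\alpha(t\hat\uc)\leq Ce^{-st\hat m}=C\gamma$. Applying the lower bounds to $\wc$, we get
\begin{equation}\label{eq:key}
\gamma\|\wc\|^2+\frac{e^{-\beta m(\wc)}}{2N}\;\;\leq\;\;L_\gamma(\wc)\;\;\leq\;\;L_\gamma(t\hat\uc)\;\;\leq\;\;\gamma\,(t^2+C).
\end{equation}
Each term on the left is at most the right-hand side, so
\begin{equation}\label{eq:two}
\|\wc\|\;\leq\;\sqrt{t^2+C}\qquad\text{and}\qquad\beta\,m(\wc)\;\geq\;s\,\hat m\,t-\ln\big(2N(t^2+C)\big).
\end{equation}
As $\gamma\to0$ we have $t\to\infty$. Thus $m(\wc)>0$ for small $\gamma$, and hence $\|\wc\|>0$. Dividing the second bound by the first yields
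$$\liminf_{\gamma\to0}\;m\!\left(\frac{\wc}{\|\wc\|}\right)\;\geq\;\frac{s}{\beta}\,\hat m.$$
Since $s<\beta$ was arbitrary, $m(\wc/\|\wc\|)\to\hat m$. By continuity of $m$, every accumulation point of $\wc/\|\wc\|$ lies in $\hat\U$. The claim follows because $\U$ is compact.
\end{proof}

{\bf Ties:} The notation $\uc^{\hat\y}$ in \cite{ZB} presumes a single optimal classifier, and the last assertion of Theorem~\ref{th:main} is then exactly their statement. In general, the set $\hat\U$ cannot be avoided. For example, if $K=2$ and $\FL$ is closed under swapping the labels, then $-\wc$ is a minimizer whenever $\wc$ is.

A given $\hat\y$ does determine the weights of $\uc^{\hat\y}$. Indeed, $m$ is concave on $\V^{\hat\y}$, so the midpoint of two optimal classifiers with different weights would have margin at least $\hat m$ and norm below $1$, contradicting the definition of $\hat m$. For $K=2$ the bias is determined as well, since the margin has the form $\min\{p+b_1,\,q-b_1\}$ as a function of $b_1$. So uniqueness of $\hat\y$ alone gives convergence of the whole normalized classifier for $K=2$, and of its weights for every $K$.

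\subsection{Discussion: norm growth and soft fairness}\label{sec:disc}

The proof of the theorem is complete, and this section only records two by-products. The first one is the rate at which the norm diverges.

\begin{corollary}[\bf norm of the minimizer]\label{cor:norm}
In Theorem~\ref{th:main},
$$\frac{\|\wc(\gamma)\|}{\ln(1/\gamma)}\;\;\xrightarrow{\gamma\to0}\;\;\frac{1}{\min\{\alpha,1\}\,\hat m}.$$
\end{corollary}
\begin{proof}
By the first bound in \eqref{eq:two}, the upper limit is at most $1/(s\hat m)$ for every $s<\beta$. By the second bound and $m(\wc)\leq\hat m\|\wc\|$, the lower limit is at least $1/(\beta\hat m)$.
\end{proof}

In practice, balance is usually encouraged by the fairness term of \eqref{eq:mi} and not imposed as a constraint. Zhang and Boykov \cite{ZB} note that their theory covers such a loss only when the solution does not sacrifice fairness. Inequality \eqref{eq:key} shows that the clustering is automatically balanced for small $\gamma$, provided that some balanced clustering has a positive gap.

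\begin{corollary}[\bf max-margin clustering with soft fairness]\label{cor:fair}
Let $\FL$ consist of all linearly separable labelings with exactly $N/K$ points in each cluster, and suppose that one of them has a positive gap. Fix $\lambda>0$. If $\wc(\gamma)$ minimizes
$$\gamma\|\wc\|^2+R_\alpha(\wc)-\lambda H(\overline{\sigma})$$
over all classifiers, then the conclusions of Theorem~\ref{th:main} and Corollary~\ref{cor:norm} hold.
\end{corollary}
\begin{proof}
Up to an additive constant, the fairness term is $\lambda D(\wc)$, where $D:=\ln K-H(\overline{\sigma})=\sum_k\overline{\sigma}^k\ln(K\overline{\sigma}^k)\geq0$. At each point, $t\hat\uc$ gives probability at most $e^{-t\hat m}\leq\gamma$ to every label other than the predicted one. For this classifier $\overline{\sigma}^k\leq1/K+\gamma$ for all $k$, so $D(t\hat\uc)\leq K\gamma$. Therefore the outer inequality in \eqref{eq:key} holds with $C+\lambda K$ in place of $C$ and with $\lambda D(\wc)$ added on the left.

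This gives \eqref{eq:two} with the new constant, so $m(\wc)\to\infty$, and it also gives $D(\wc)\to0$. By the first limit, $\overline{\sigma}$ differs by $o(1)$ from the vector of cluster proportions predicted by $\wc$. By the second, $\overline{\sigma}$ tends to the uniform distribution. The proportions take finitely many values, so they all equal $1/K$ for small $\gamma$. Then $\wc\in\V$, and the arguments following \eqref{eq:two} apply unchanged.
\end{proof}

\section{Conclusions}

We proved the max-margin theorem for entropy clustering directly from the definition of the loss. R\'enyi decisiveness of any order is controlled by the min-entropy of a rescaled classifier, and the min-entropy is exponential in the margin. A single comparison then settles the binary and multi-class cases together. It also shows that the order $\alpha$ affects the leading term of the minimizer's norm only through $\min\{\alpha,1\}$, and that soft fairness leads to the same set of max-margin classifiers as exact balance when the latter is achievable with a positive gap. Like the theorem in \cite{ZB}, these results concern global minimizers. They do not say which local minimum a training algorithm will find.

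\end{document}
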